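# Optimal approximation of an operator under convex constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be a bounded linear operator between real Hilbert spaces, and let $u$ be an element of the unit ball of which only incomplete linear data $Nu$ are known. The element $Su$ is to be approximated by a member of a closed convex set $V$ which contains the origin. Let $\kappa$ be the least worst-case error when the constraint is dropped, and $\kappa^*$ the least worst-case error when $u$ is known. The least error under both limitations is shown to be exactly $\mu=\max(\kappa,\kappa^*)$. This extends a theorem of Parrott and of Davis, Kahan, and Weinberger from subspaces to convex sets, although linear schemes can now be worse by an arbitrarily large factor.

The error $\mu$ is attained by a scheme whose difference from the unconstrained linear scheme has Lipschitz constant at most $2\sqrt{\mu\|S\|}+8\mu$ with respect to the Hausdorff distance between the sets of compatible $u$. No constant below $\sqrt{\mu\|S\|}$ is valid in general.

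The sharp replacement for $\max(\kappa,\kappa^*)$ is also found for nonlinear $S$ which satisfy the corresponding Lipschitz and growth conditions.

## 1. Introduction

A numerical approximation of $Su$, where $S$ is a bounded linear operator from a real Hilbert space $B$ to a real Hilbert space $\Sigma$, is limited at both ends. Of the input one knows only that $\|u\|\le 1$ and that $Nu=\nu$, where $N$ is a set of $n$ bounded linear functionals. The output must lie in a prescribed set $V$. We call any map $\Phi$ from the data to $V$ a scheme, and we define its error to be

$$D[\Phi]=\sup\{\|Su-\Phi(Nu)\| : \|u\|\le1\}.$$

The two limitations, taken one at a time, force the errors

$$\kappa=\sup\{\|Su\| : Nu=0,\ \|u\|\le1\},\qquad \kappa^*=\sup\{\operatorname{dist}(Su,V) : \|u\|\le1\}. \tag{1.1}$$

When $V=\Sigma$, the hypercircle method of Golomb and Weinberger [8] attains the error $\kappa$ with the linear scheme $Sq(\nu)$, where $q(\nu)$ is the solution of $Nu=\nu$ of least norm. When $V$ is a closed subspace, the two errors do not accumulate:

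$$\min_\Phi D[\Phi]=\mu\equiv\max(\kappa,\kappa^*). \tag{1.2}$$

A linear scheme with this error was found by Weinberger [16], and the lower bound for all schemes is in Micchelli and Rivlin [12]. The existence of the linear scheme is equivalent to Parrott's theorem [14] on completing an operator matrix. Davis, Kahan, and Weinberger [2] described all the completions.

Weinberger [17] went on to determine the point of the subspace which is best for each individual $\nu$, and found that it is usually a nonlinear function of $\nu$. The same point appears in system identification as the conditional Chebyshev center [7]. Projecting the unconstrained center onto the subspace instead loses a factor of at most $2/\sqrt3$ [6].

Since the best approximation of [17] is nonlinear in any case, one may ask whether (1.2) has anything to do with the linearity of $V$. One often wants an approximation which is nonnegative, or concave, or has bounded coefficients. Such sets are convex, and the completion theorems say nothing about them.

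We show in Section 3 that (1.2) holds for every closed convex $V$ which contains the origin. This follows from an exact formula for the least error at each $\nu$, which extends the characterization in [17]. Nonlinear schemes are now indispensable. Even when $V=-V$, the best linear scheme may be worse by an arbitrarily large factor.

It is then not obvious that optimality is compatible with stability. Write a scheme as $\Phi(\nu)=Sq(\nu)-c(\nu)$. For the linear schemes of [2] the correction $c$ has Lipschitz constant at most $\mu$ as a function of $q(\nu)$. For the best approximation of [17] there is no bound in terms of $\mu$ and $\|S\|$. In Section 4 we obtain, for every closed convex $V$ containing $0$, a scheme with error exactly $\mu$ whose correction has Lipschitz constant at most $2\sqrt{\mu\|S\|}+8\mu$. Here the distance between two data is the Hausdorff distance between their hypercircles. The geometric mean is the correct order, and this distance cannot be replaced by $\|q(\nu)-q(\nu')\|$. When $V$ is a convex cone, the constant $\mu$ of the linear theory is recovered.

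Stable nonlinear approximation has been studied by Cohen, DeVore, Petrova, and Wojtaszczyk [1], who are free to choose both the data and the range of the scheme. Recent work on optimal recovery has treated inaccurate data [5] and nonlinear quantities of interest [4], with no constraint on the output. We know of no earlier version of (1.2) for convex sets.

Section 5 shows that (1.2) does depend on the linearity of $S$. For nonlinear operators which satisfy (5.1) below, we find the sharp bound for each pair of positive numbers $\kappa,\kappa^*$. It exceeds $\mu$ by a factor of at most $1.19967\ldots$, the positive root of $s\tanh s=1$. Section 6 contains an application to a boundary value problem and the examples which limit the other theorems. In particular, for nonconvex cones the sharp bound is $(\kappa^2+\kappa^{*2})^{1/2}$.

## 2. Formulation of the problem

Let $N$ be a bounded linear operator from $B$ onto the Euclidean space $E_n$, with a nontrivial null space, and let $\Pi$ be the orthogonal projection onto this null space. We call $\nu$ admissible if $\|q(\nu)\|\le1$, and we then put

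$$\rho(\nu)=(1-\|q(\nu)\|^2)^{1/2}.$$

The elements compatible with the data form the hypercircle

$$H(\nu)=\{q(\nu)+x : Nx=0,\ \|x\|\le\rho(\nu)\}.$$

The Hausdorff distance between $H(\nu)$ and $H(\nu')$ is

$$\delta(\nu,\nu')=\big(\|q(\nu)-q(\nu')\|^2+|\rho(\nu)-\rho(\nu')|^2\big)^{1/2}. \tag{2.1}$$

Unless the contrary is stated, $V$ is a closed convex subset of $\Sigma$ and $0\in V$. It need not be finite-dimensional. We write $P_V$ for the nearest point map onto $V$, and we set

$$f(u)=\operatorname{dist}(Su,V).$$

This function is convex and vanishes at $0$, so that

$$f(u)\le\kappa^*\|u\|\qquad\text{for }\|u\|\le1. \tag{2.2}$$

We also have $\mu\le\|S\|$.

The error of a point $a$ for the data $\nu$ is

$$d(a;\nu)=\sup\{\|Su-a\| : u\in H(\nu)\}.$$

As in [17] and [12], a point of $V$ which minimizes $d(\cdot\,;\nu)$ is called an *optimal approximation*, and a scheme which minimizes $D$ is called an *optimal recovery*.

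The definition of $d$ requires one to maximize a convex function. We shall subtract a multiple of $\|u\|^2$ to make this function concave, and then exchange the maximum with the minimum over $a$. The first device is standard for trust region problems [9], and the second is used for relaxed Chebyshev centers in [3].

**LEMMA 2.1** Let $H$ be a nonempty closed bounded convex subset of a plane $\{u: Nu=\nu\}$, and let $\lambda\ge\kappa^2$. Then $J(u)=f(u)^2-\lambda\|u\|^2$ is concave on $H$ and attains its maximum there. If $r$ is any maximum point and $a=P_VSr$, then

$$\|Su-a\|^2-\lambda\|u\|^2\le J(r)\qquad\text{for all }u\in H. \tag{2.3}$$

Proof: For each $b$ the function $K_b(u)=\|Su-b\|^2-\lambda\|u\|^2$ is concave on the plane, because $\|Sx\|^2\le\lambda\|x\|^2$ when $Nx=0$. Hence $J=\min_{b\in V}K_b$ is concave there. Since $J$ is also continuous, it is weakly upper semicontinuous on the weakly compact set $H$, and it attains its maximum.

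The gradient of $\operatorname{dist}(w,V)^2$ is $2(w-P_Vw)$. Therefore $J$ and $K_a$ have the same value and the same gradient at $r$. For $u\in H$ the concavity of $K_a$ and the maximality of $r$ give

$$K_a(u)\le J(r)+(\nabla J(r),u-r)\le J(r).$$

This is (2.3).

## 3. The main theorem

**THEOREM 3.1** Let $V$ be closed and convex, with $0\in V$. For each admissible $\nu$ there is a unique optimal approximation $\hat a(\nu)$. Its error is given by the concave maximum problem

$$d(\hat a(\nu);\nu)^2=\max_{u\in H(\nu)}\big\{\operatorname{dist}(Su,V)^2+\kappa^2(1-\|u\|^2)\big\}, \tag{3.1}$$

and $\hat a(\nu)=P_VSr$ for every maximum point $r$. Moreover,

$$\min_\Phi D[\Phi]=D[\hat a]=\max(\kappa,\kappa^*). \tag{3.2}$$

Proof: We first show that

$$d(b;\nu)^2\ge\|Su-b\|^2+\kappa^2(1-\|u\|^2)\qquad\text{for } b\in\Sigma,\ u\in H(\nu). \tag{3.3}$$

This is clear if $\|u\|=1$. If $\|u\|<1$, we use the two ends of a chord, as in [17]. Let $x$ be a unit vector with $Nx=0$. The equation $\|u+tx\|=1$ has roots $t_-<0<t_+$, and $-t_+t_-=1-\|u\|^2$. Give $t_+$ the weight $-t_-/(t_+-t_-)$ and $t_-$ the weight $t_+/(t_+-t_-)$. The mean of $t$ is then $0$, and the mean of $t^2$ is $1-\|u\|^2$. Both points $u+t_\pm x$ lie in $H(\nu)$. By averaging $\|S(u+t_\pm x)-b\|^2$ we find that

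$$d(b;\nu)^2\ge\|Su-b\|^2+\|Sx\|^2(1-\|u\|^2).$$

The supremum over $x$ gives (3.3).

We now apply Lemma 2.1 with $H=H(\nu)$ and $\lambda=\kappa^2$. Since $\|u\|\le 1$ on $H(\nu)$, the point $a=P_VSr$ satisfies

$$d(a;\nu)^2\le f(r)^2+\kappa^2(1-\|r\|^2).$$

On the other hand, (3.3) with $u=r$ shows that $d(b;\nu)^2$ is at least this large for every $b\in V$, and strictly larger unless $b=a$. This proves the statements about $\hat a(\nu)$.

By (2.2), the expression in braces in (3.1) is at most

$$\kappa^{*2}\|u\|^2+\kappa^2(1-\|u\|^2)\le\mu^2 .$$

Hence $D[\hat a]\le\mu$. Every scheme has $D[\Phi]\ge\kappa^*$ because its values lie in $V$, and $D[\Phi]\ge\kappa$ by (3.3) with $u=0$. This completes the proof.

When $V$ is a subspace, the Lagrange conditions for (3.1) are the linear system (2.8) of [17]. The two cases of the main theorem of that paper correspond to the multiplier of the constraint $\|u\|\le1$ being zero or positive.

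A constraint such as positivity is usually imposed on the output because the input is known to satisfy a similar one. The upper bound allows for such knowledge.

**COROLLARY 3.2** Let $U$ be a closed convex cone in $B$, and let
$$\kappa_U^*=\sup\{f(u):u\in U,\ \|u\|\le1\}.$$
There is a scheme $\Phi$ such that

$$\|Su-\Phi(Nu)\|\le\max(\kappa,\kappa_U^*)\,\|u\|\qquad\text{for }u\in U,\ \|u\|\le1 .$$

Proof: Whenever $H=H(\nu)\cap U$ is not empty, apply Lemma 2.1 to it with $\lambda=\max(\kappa,\kappa_U^*)^2$. As in (2.2), $f(r)\le\kappa_U^*\|r\|$, so that $J(r)\le0$. Take $\Phi(\nu)=P_VSr$. For the remaining data take $\Phi(\nu)=0$.

## 4. Stability of optimal recoveries

We now ask how rapidly the correction

$$c(\nu)=Sq(\nu)-\Phi(\nu)$$

of an optimal recovery must vary. The optimal approximation itself is a poor choice in this respect, even for a subspace.

EXAMPLE 4.1 Let $B=\Sigma=E_2$, $N(x,y)=y$, and $S(x,y)=(\alpha x+y,\ \beta x)$, where $\alpha,\beta>0$ and $\alpha^2+\beta^2=1$. Let $V$ be the second coordinate axis. Then $1=\kappa\le\mu\le\|S\|\le\sqrt2$. For small $\nu$ the maximum in (3.1) occurs at $x=\alpha\nu/\beta^2$, so that $\hat a(\nu)=(0,\alpha\nu/\beta)$. The slope $\alpha/\beta$ can be made arbitrarily large.

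The following theorem shows that a better choice is always available.

**THEOREM 4.1** Let $V$ be closed and convex, with $0\in V$. There is a scheme $\Phi$ with $D[\Phi]=\mu$ whose correction satisfies

$$\|c(\nu)-c(\nu')\|\le\big(2\sqrt{\mu\|S\|}+8\mu\big)\,\delta(\nu,\nu') \tag{4.1}$$

for all admissible $\nu$ and $\nu'$.

We need a lemma for which no novelty is claimed. After Fenchel conjugation and Minty's change of variables [13], it is essentially the theorem of Martínez-Legaz and Svaiter [11] on minimal convex functions which majorize the duality product. We give a direct proof on the pattern of Kirszbraun's extension theorem [10]. (See [15] for the relation between these two subjects.)

**LEMMA 4.2** Let $W$ be a Hilbert space, and let $\psi:W\times\Sigma\to[0,\infty]$ be convex and lower semicontinuous. Suppose that for each $w$ the inequality

$$\psi(w,z)+\|z\|^2\le\|w\|^2 \tag{4.2}$$

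has a solution $z$. Then solutions $z(w)$ can be chosen so that $\|z(w)-z(w')\|\le\|w-w'\|$ for all $w,w'$.

Proof: For $\xi=(w,z)$ put $Q(\xi)=\|w\|^2-\|z\|^2$. By Zorn's lemma there is a maximal set $G$ of solutions of (4.2) with the property that $Q(\xi-\xi')\ge0$ for $\xi,\xi'\in G$. It suffices to show that every $w$ is the first component of a point of $G$.

Fix $w$. By maximality, we need only find a solution $z$ of (4.2) which lies in all the balls $\|z-z'\|\le\|w-w'\|$ with $(w',z')\in G$. Each of these conditions defines a closed bounded convex set. By weak compactness it is therefore enough to treat finitely many points $\xi_i=(w_i,z_i)$ of $G$, $i=1,\dots,k$. Put

$$g_0(z)=\psi(w,z)-Q(w,z),\qquad g_i(z)=-Q((w,z)-\xi_i).$$

These functions are convex, lower semicontinuous, bounded below, and coercive, so that $\max_{0\le i\le k}g_i$ attains its minimum $\epsilon$. We must show that $\epsilon\le0$.

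Suppose that $\epsilon>0$. By the separation theorem in $E_{k+1}$ there are weights $t_0,\dots,t_k\ge0$ with sum $1$ such that $\sum t_ig_i\ge\epsilon$ on the convex set where $g_0$ is finite. Because the $g_i$ are bounded below, we may perturb the weights so that all of them are positive, while $\sum t_ig_i>0$ on this set.

Define $w_0$ by $\sum_{i=0}^k t_iw_i=w$, and choose a solution $\xi_0=(w_0,z_0)$ of (4.2). Put

$$\xi=\sum_{i=0}^kt_i\xi_i=(w,z),\qquad \zeta_i=\xi_i-\xi .$$

The convexity of $\psi$ gives

$$g_0(z)\le\sum_{i=0}^k t_iQ(\xi_i)-Q(\xi)=\sum_{i=0}^kt_iQ(\zeta_i).$$

Since $t_0\zeta_0=-\sum_{i=1}^kt_i\zeta_i$, it follows that

$$\sum_{i=0}^k t_ig_i(z)\le Q\Big(\sum_{i=1}^kt_i\zeta_i\Big)-(1-t_0)\sum_{i=1}^kt_iQ(\zeta_i)=-\sum_{1\le i<j\le k}t_it_jQ(\xi_i-\xi_j)\le0 .$$

This contradiction proves the lemma.

Proof of Theorem 4.1: Lemma 4.2 requires an inequality which is solvable on a whole space, while Theorem 3.1 concerns only the unit ball. We shall therefore allow the approximation to lie in a dilate of $V$, provided that its error is correspondingly below $\mu$. This margin will pay for shrinking it back into $V$.

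If $\mu=0$, we take $c=0$. Otherwise we divide $S$ and $V$ by $\mu$, so that $\mu=1$ and $\sigma\equiv\|S\|\ge1$.

Let $Y$ be the orthogonal complement of the null space of $N$. Let $W$ be the space of pairs $w=(y,\rho)$ with $y\in Y$ and $\rho$ real, normed by $\|w\|^2=\|y\|^2+\rho^2$. For $e\in\Sigma$ define

$$\eta(e,\rho)=\sup\{\|e+\rho Sx\| : Nx=0,\ \|x\|\le1\}.$$

This is a seminorm in $(e,\rho)$ which is even in $\rho$, and

$$\|e\|\le\eta(e,\rho)\le\|e\|+|\rho|,\qquad d(a;\nu)=\eta(Sq(\nu)-a,\rho(\nu)). \tag{4.3}$$

Let $j(b)=\inf\{t>0:b\in tV\}$ be the gauge of $V$. It is convex, positively homogeneous, and lower semicontinuous, with values in $[0,\infty]$, and $V=\{j\le1\}$. We put

$$\tau(w,e)=\max\{j(Sy-e),\ \|w\|\}$$

and consider the inequality

$$\eta(e,\rho)^2+\sigma\,\tau(w,e)^2\le(1+\sigma)\|w\|^2 . \tag{4.4}$$

If $\|w\|=1$, then $y=q(Ny)$ and $|\rho|=\rho(Ny)$. By Theorem 3.1 the vector $e=Sy-\hat a(Ny)$ gives $\eta\le1$ and $\tau=1$, so that it satisfies (4.4). By homogeneity, (4.4) has a solution for every $w$.

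Let $\gamma=\sqrt{1+\sigma}$. For $\|b\|\le1$, Schwarz's inequality shows that

$$\|e\|^2\le(\|e+\rho b\|+|\rho|)^2\le(1+\gamma^{-1})(\|e+\rho b\|^2+\gamma\|w\|^2).$$

Thus the quadratic form $\|e+\rho b\|^2+\gamma\|w\|^2-\frac{\gamma}{1+\gamma}\|e\|^2$ in $(w,e)$ is nonnegative, and hence convex. By taking the supremum over $b=Sx$ with $Nx=0$ and $\|x\|\le1$, we see that

$$\Psi(w,e)=\eta(e,\rho)^2+\gamma\|w\|^2-\frac{\gamma}{1+\gamma}\|e\|^2+\sigma\,\tau(w,e)^2$$

is nonnegative, convex, and lower semicontinuous. The substitution $e=(1+\gamma)z$ turns (4.4) into (4.2), with

$$\psi(w,z)=\frac{\Psi(w,(1+\gamma)z)}{\gamma(1+\gamma)} .$$

Lemma 4.2 now provides a solution $e(w)$ of (4.4) such that

$$\|e(w)-e(w')\|\le(1+\gamma)\|w-w'\|. \tag{4.5}$$

Let $\nu$ be admissible. Take $y=q(\nu)$ and $\rho=\rho(\nu)$, so that $\|w\|=1$, and let $e,\eta,\tau$ be the corresponding values. Since $\tau\ge1$, (4.4) shows that $\eta\le1$ and that

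$$2\sigma(\tau-1)\le\sigma(\tau^2-1)\le1-\eta^2\le2(1-\eta).$$

We define

$$\theta=\frac{1-\eta}{\sigma},\qquad \Phi(\nu)=(1-\theta)(Sy-e).$$

Then $0\le\theta\le1$ and $\tau\le1+\theta$. Hence $j(\Phi(\nu))\le1-\theta^2\le1$, and $\Phi(\nu)\in V$. For $u\in H(\nu)$ we have

$$\|Su-\Phi(\nu)\|=\|\theta Su+(1-\theta)(e+S(u-y))\|\le\theta\sigma+\eta=1 .$$

Thus $\Phi$ is an optimal recovery.

Its correction is $c=\theta Sy+(1-\theta)e$. If primes refer to the data $\nu'$, then

$$c-c'=\theta S(y-y')+(1-\theta)(e-e')+(\theta-\theta')(Sy'-e').$$

Here $\theta\sigma\le1$. By (4.3), $\|Sy'-e'\|\le\sigma+1$ and $\sigma|\theta-\theta'|\le\|e-e'\|+|\rho-\rho'|$. Because $\|w-w'\|=\delta(\nu,\nu')$, we conclude from (4.5) that

$$\begin{aligned}\|c-c'\|&\le\|y-y'\|+2|\rho-\rho'|+(2+\sigma^{-1})\|e-e'\|\\ &\le\big[\sqrt5+(2+\sigma^{-1})(1+\gamma)\big]\,\delta(\nu,\nu').\end{aligned}$$

For $\sigma\ge1$ we have $1+\gamma\le\sqrt\sigma+\sqrt2$. The bracket is therefore at most $2\sqrt\sigma+\sqrt5+3\sqrt2+1<2\sqrt\sigma+8$. On restoring the factor $\mu$ we obtain (4.1), and the theorem is proved.

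Example 6.2 will show that the constant in (4.1) cannot be less than $\sqrt{\mu\|S\|}$. We have not determined the best constant. We also note that Theorem 4.1, unlike Theorem 3.1, gives no formula for the scheme.

A cone is unchanged by dilation, and the factor $\sqrt{\|S\|/\mu}$ then disappears. To see this one need only combine Lemma 4.2 with the factorization used in [2] and [14].

**THEOREM 4.3** If $V$ is a closed convex cone, there is a map $\Phi:E_n\to V$ with $\Phi(0)=0$ such that the error $Su-\Phi(Nu)$ has Lipschitz constant $\mu$ on all of $B$.

Proof: Let $R=(\mu^2I-S\Pi S^*)^{1/2}$. If $\phi$ is in the polar cone of $V$, then $(Su,\phi)\le f(u)\|\phi\|$, so that $\|S^*\phi\|\le\mu\|\phi\|$. Equivalently, $\|(I-\Pi)S^*\phi\|\le\|R\phi\|$. Hence

$$(Sy,\phi)\le\|y\|\,\|R\phi\|\qquad\text{for }y\in Y.$$

By the separation theorem, $Sy$ lies in the closed convex set $V+\{Rz:\|z\|\le\|y\|\}$.

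We may therefore apply Lemma 4.2 on $Y\times\Sigma$, with $\psi=0$ where $Sy-Rz\in V$ and $\psi=\infty$ elsewhere. Put $\Phi(\nu)=Sq(\nu)-Rz(q(\nu))$. Then $\Phi(0)=0$ and

$$Su-\Phi(Nu)=S\Pi u+Rz(u-\Pi u).$$

The map $u\mapsto(\Pi u,z(u-\Pi u))$ does not increase distances. The operator $(x,z)\mapsto S\Pi x+Rz$ has norm $\mu$, because $S\Pi S^*+R^2=\mu^2I$. The Lipschitz constant is thus at most $\mu$, and by (3.2) it is no smaller.

## 5. Error bounds for nonlinear operators

In this section $S$ is an arbitrary map from the unit ball of $B$ to $\Sigma$, and $\kappa$ and $\kappa^*$ are positive numbers such that

$$\|Su-Sv\|\le\kappa\|u-v\|\ \text{ when }Nu=Nv,\qquad \operatorname{dist}(Su,V)\le\kappa^*\|u\|. \tag{5.1}$$

A linear $S$ satisfies these inequalities with the constants (1.1). We consider the simple scheme

$$\Phi_0(\nu)=P_VSq(\nu).$$

The triangle inequality gives

$$d(\Phi_0(\nu);\nu)\le\kappa\rho(\nu)+\kappa^*\|q(\nu)\|\le(\kappa^2+\kappa^{*2})^{1/2}. \tag{5.2}$$

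The sharp bound lies strictly above $\mu$, and it is determined by a plane curve. Let $p(t)=\kappa^*\sqrt{1+t^2}$, and let $[0,t_0)$ be the set of $t\ge0$ at which $p'(t)<\kappa$. On this interval define

$$g(t)=\int_0^t(\kappa^2-p'(s)^2)^{1/2}\,ds,\qquad Z(t)=(p(t),g(t)).$$

The curve $Z$ has speed $\kappa$. We have $p''>0$, and $g''=-p'p''/g'<0$ for $t>0$.

The function $\omega=pg'-gp'$ is positive at $0$ and strictly decreasing. It changes sign. This is clear if $t_0$ is finite, since $g'$ then tends to $0$ at $t_0$. If $t_0=\infty$, we note that $\omega$ has the sign of $g'-t(g-tg')$, where $g'\le\kappa$ and $g-tg'$ is positive and increasing. Let $t_*$ be the zero of $\omega$, and put

$$\Gamma(\kappa,\kappa^*)=\kappa\,(1+t_*^{-2})^{1/2}.$$

At $t_*$ we have $Z=(p/p')Z'$, so that $|Z(t_*)|=\kappa(1+t_*^2)/t_*$. Each of the two functions

$$\frac{|Z|^2}{1+t^2}=\kappa^{*2}\Big(1+\frac{g^2}{p^2}\Big),\qquad \frac{Z\cdot Z'}{\kappa}-\kappa t$$

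has its maximum at $t_*$. Indeed $(g/p)'=\omega/p^2$, and the derivative of the second function is $p''\omega/(\kappa g')$. Consequently

$$|Z(t)|\le\Gamma\sqrt{1+t^2},\qquad \frac{Z(t)\cdot Z'(t)}{\kappa}-\kappa t\le\frac{\kappa}{t_*}, \tag{5.3}$$

with equality at $t_*$. These formulas also show that $\Gamma>\max(\kappa,\kappa^*)$.

**THEOREM 5.1** If $V$ is closed and convex and $S$ satisfies (5.1), then

$$\|Su-\Phi_0(Nu)\|\le\Gamma(\kappa,\kappa^*)\,\|u\|\qquad\text{for }\|u\|\le1 .$$

For every pair of positive numbers $\kappa,\kappa^*$ there is an example which satisfies (5.1), with $B=\Sigma=E_2$ and $V$ a line through the origin, in which every scheme has $D[\Phi]\ge\Gamma(\kappa,\kappa^*)$.

Proof: Write $q=q(Nu)$ and $a=P_VSq$. The bound follows at once from (5.1) if $Sq=a$ or $u=q$, so we exclude these cases. In particular, $q\ne0$. Put

$$\phi=\frac{Sq-a}{\|Sq-a\|},\qquad T=\frac{\|u-q\|}{\|q\|},\qquad v(t)=q+\frac tT(u-q)\quad(0\le t\le T).$$

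Then $\|v(t)\|=\|q\|\sqrt{1+t^2}$. Let $h(t)$ be the component of $(Sv(t)-a)/\|q\|$ along $\phi$, and let $k(t)$ be the length of its part orthogonal to $\phi$. The plane curve $(h,k)$ has Lipschitz constant at most $\kappa$, with $h(0)>0$ and $k(0)=0$. Because $V$ lies in the half-space $(b-a,\phi)\le0$, the second condition in (5.1) gives

$$h(t)\le p(t).$$

We must show that the length $\ell$ of $(h(T),k(T))$ is at most $\Gamma\sqrt{1+T^2}$.

If $h(T)\le0$, then $\ell$ is at most the distance between the ends of the curve, so that $\ell\le\kappa T$. If $h(T)>0$ and $k(T)=0$, then $\ell\le p(T)$. We may thus suppose that

$$(h(T),k(T))=\ell\,(\alpha,\beta),\qquad\alpha,\beta>0,\quad \alpha^2+\beta^2=1 .$$

The function $m=p'/g'$ increases from $0$, and it tends to infinity at $t_0$ if $t_0$ is finite. Let $t_1$ be the largest point of $[0,T]\cap[0,t_0)$ at which $m\le\alpha/\beta$. Almost everywhere on $[0,t_1]$ we have

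$$mh'+k'\le\kappa\sqrt{1+m^2}=mp'+g' .$$

We integrate by parts and use the inequalities $m'\ge0$ and $p-h\ge0$ to obtain

$$k(t_1)-g(t_1)\le\int_0^{t_1}m\,(p-h)'\,dt\le\frac\alpha\beta\,\big(p(t_1)-h(t_1)\big).$$

Hence

$$\ell=\alpha h(T)+\beta k(T)\le\alpha p(t_1)+\beta g(t_1)+\kappa(T-t_1).$$

If $t_1=T$, then $\ell\le|Z(T)|$, and the first inequality in (5.3) applies. Otherwise $m(t_1)=\alpha/\beta$, which means that $(\alpha,\beta)=Z'(t_1)/\kappa$. The second inequality in (5.3) and Schwarz's inequality then give

$$\ell\le\kappa\,(t_*^{-1}+T)\le\Gamma\sqrt{1+T^2}.$$

This proves the bound.

For the example, let $N(x,y)=y$ and let $V$ be the second coordinate axis. Extend $p$ as an even function and $g$ as an odd function. Define $S(x,0)=0$, and for $y\neq0$ define $S(x,y)=|y|Z(t)$, where $t$ is the point of $[-t_*,t_*]$ nearest to $x/|y|$. Then (5.1) holds. For $y=(1+t_*^2)^{-1/2}$ the unit vectors $(\pm t_*y,y)$ have the same data, and their images $y\,(p(t_*),\pm g(t_*))$ have length $\Gamma$. Every point of $V$ is at a distance of at least $\Gamma$ from one of these images. This completes the proof.

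When $\kappa=\kappa^*=1$ we have $g(t)=\sinh^{-1}t$, and $Z$ is a catenary. With $t_*=\sinh s_*$ the equation $\omega=0$ becomes $s_*\tanh s_*=1$, and

$$\Gamma(1,1)=\coth s_*=s_*=1.19967\ldots .$$

Since (5.1) remains true when both constants are replaced by $\mu$, we always have $D[\Phi_0]\le s_*\mu$. No scheme, however elaborate, achieves a smaller factor for all operators which satisfy (5.1).

## 6. Examples

We return to linear operators. The first example is an application, and the others show the limits of the theorems of Sections 3 and 4.

EXAMPLE 6.1 Let $w=Su$ be the solution of

$$-w''=u\ \text{ in }(0,1),\qquad w(0)=w(1)=0 .$$

As in [17], let $B$ consist of the functions $u$ which vanish at both ends, with the norm $\|u'\|_{L^2}$, and measure $w$ by $\|w''\|_{L^2}$. The data are the values of $u$ at points which divide $(0,1)$ into intervals of greatest length $\Delta$. Then $\kappa=\Delta/\pi$.

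Suppose that $u$ is known to lie in the cone $U$ of nonnegative functions, so that $w$ is concave. Let $V$ be the set of concave $C^1$ quadratic splines which vanish at both ends, on a second mesh of greatest width $\Delta'$. The two meshes need not be related. The mean values of $u$ over the cells of the second mesh are nonnegative, so Poincaré's inequality gives $\kappa_U^*\le\Delta'/\pi$.

By Corollary 3.2 there is a scheme which always produces a concave spline and whose error, for $u\ge0$ with $\|u'\|_{L^2}\le1$, is at most

$$\frac1\pi\max(\Delta,\Delta')\,\|u'\|_{L^2}.$$

The estimate (5.2) for interpolation followed by averaging gives only the constant $(\Delta^2+\Delta'^2)^{1/2}/\pi$.

The next two examples use a common construction. Suppose that $\Sigma$ is finite-dimensional, that $\kappa\le1$, and that the function

$$\chi(\phi)=\|S^*\phi\|-\|\phi\|$$

is nonnegative and convex on a closed convex cone $C\neq\{0\}$. Let

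$$V=\{a:(a,\phi)\le\chi(\phi)\text{ for all }\phi\in C\}.$$

Then $0\in V$, and the support function of $V$ equals $\chi$ on $C$ and $+\infty$ elsewhere. Hence

$$f(u)=\sup\{(Su,\phi)-\chi(\phi):\phi\in C,\ \|\phi\|\le1\}\le1\qquad\text{for }\|u\|\le1.$$

For a unit vector $\phi\in C$ put $u_\phi=S^*\phi/\|S^*\phi\|$. Every $a\in V$ satisfies $(Su_\phi-a,\phi)\ge1$. It follows that $\mu=1$, and that every optimal recovery has $Su_\phi-\Phi(Nu_\phi)=\phi$. Its correction therefore satisfies

$$c(Nu_\phi)=\phi-S\Pi u_\phi . \tag{6.1}$$

EXAMPLE 6.2 Let $B=E_3$, $\Sigma=E_2$, $Nu=(u_1,u_2)$, and $Su=(\sigma u_1,\sqrt\sigma\,u_2)$, where $\sigma\ge1$. Then $\kappa=0$, $\|S\|=\sigma$, and $\chi\ge0$.

At a unit vector $\phi$ the Hessians of $\|S^*\phi\|$ and $\|\phi\|$ both annihilate $\phi$. Their other eigenvalues are $\sigma^3/\|S^*\phi\|^3\ge1$ and $1$, respectively. Thus $\chi$ is convex on every segment which avoids the origin, and by continuity on all of $E_2$. We take $C=E_2$.

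For $\nu=(\cos t,\sin t)$ we have $\rho(\nu)=0$, and (6.1) becomes

$$c(\nu)=\frac{(\cos t,\ \sqrt\sigma\sin t)}{(\cos^2t+\sigma\sin^2t)^{1/2}} .$$

The derivative at $t=0$ has length $\sqrt\sigma$. By scaling we find that, for any prescribed values $0<\mu\le\|S\|$, the constant in (4.1) cannot be replaced by one smaller than $\sqrt{\mu\|S\|}$.

EXAMPLE 6.3 Let $B=\Sigma=E_3$, $Nu=u_3$, and $Su=(u_1+u_3,\,u_2,\,u_3)$, so that $\kappa=1$. Fix $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$, and put

$$\phi_s=(s,\beta,\alpha),\qquad L(s)=\|S^*\phi_s\|=(1+2\alpha s+2s^2)^{1/2}.$$

The function $\chi(\phi_s)=L(s)-\sqrt{1+s^2}$ vanishes at $s=0$, and its first two derivatives there are $\alpha$ and $\beta^2$. It is therefore nonnegative and convex on some interval $[0,s_0]$. By homogeneity, $\chi$ has the same properties on the cone $C$ generated by $\phi_0$ and $\phi_{s_0}$.

According to (6.1), at the data $\nu(s)=(\alpha+s)/L(s)$ the second component of $c$ must equal

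$$\frac{\beta}{\sqrt{1+s^2}}-\frac{\beta}{L(s)} .$$

Its derivative at $s=0$ is $\alpha\beta$, while $\nu'(0)=\beta^2$. The ratio $\alpha/\beta$ can be made arbitrarily large with $S$ fixed and $\mu=1$. Hence the term in $\rho$ cannot be dropped from the distance in (4.1), whatever function of $\mu$ and $\|S\|$ is used as the constant.

EXAMPLE 6.4 Let $B=\Sigma=E_3$, $Nu=(u_1,u_2)$, and $Su=(\sigma u_1,\sigma u_2,0)$. Let $V=V_\sigma$ be the convex hull of the curve

$$(\sigma\cos t,\ \sigma\sin t,\ \cos3t).$$

Then $V=-V$, $\kappa=0$, and $\mu=\kappa^*\le1$.

Let $A$ be a linear scheme. Dividing its first two components by $\sigma$ produces a linear map of the unit disk into $V_1$. Such maps form a compact set which does not depend on $\sigma$. None of them has the identity as its first two components, because the only point of $V_1$ over $(\cos t,\sin t)$ has the height $\cos3t$, which is not linear in $(\cos t,\sin t)$.

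There is consequently an absolute constant $\epsilon>0$ such that $D[A]\ge\epsilon\sigma$ for every linear scheme. The ratio of the best linear error to $\mu$ is thus unbounded.

EXAMPLE 6.5 Finally we drop convexity. If $V$ is any closed cone in a Euclidean space, (2.2) still holds, and so does the bound (5.2) for any choice of nearest points. This bound cannot be improved.

Let $\kappa,\kappa^*>0$ be given, let $0<\alpha<\pi/2$, and take $B=\Sigma=E_2$, $N(x,y)=y$, and

$$S(x,y)=\Big(\frac{\kappa^*y}{\sin\alpha},\ \kappa x\Big),\qquad V=\{a:|a_1|\sin\alpha\le|a_2|\cos\alpha\}.$$

The distance from $S(x,y)$ to $V$ is the positive part of $\kappa^*|y|-\kappa|x|\cos\alpha$. The constants (1.1) are therefore the given ones.

Let $0\le\nu\le1$ and $a\in V$. By symmetry we may suppose that $a_2\ge0$. The component of $S(-\rho(\nu),\nu)-a$ along the unit vector $(\sin\alpha,-\cos\alpha)$ is then at least $\kappa^*\nu+\kappa\rho(\nu)\cos\alpha$. By maximizing over $\nu$ we find that every scheme has

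$$D[\Phi]\ge(\kappa^{*2}+\kappa^2\cos^2\alpha)^{1/2}.$$

As $\alpha$ decreases to $0$, this approaches the bound in (5.2).
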